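# Universal Least-Squares Weights for Tchebycheff Sets

Claude

*Autonomous unpublished manuscript*

**1. Introduction and Background.** The aim of this paper is to determine how close weighted least squares can come to best $L_p$ approximation when the weight must be chosen before the function is known. For every Tchebycheff set of $n$ functions, we show that one weight gives the best uniform error to within a factor $O(\log n)$, for all continuous functions at once. This order is optimal, and the same holds in $L_1$. For the other values of $p\ne2$, a fractional power of $\log n$ is sufficient, and some positive power is necessary even for polynomials.

Motzkin and Walsh [12] showed that a best Tchebycheff approximation is also a best weighted $L_2$ approximation. On a finite point set, Lawson's algorithm [9] generates the weight, and Rice and Usow [15] extended it to $2<p<\infty$. In all this work the weight depends on the function being approximated. Our results measure the cost of removing that dependence.

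Let $X$ be a compact subset of the real line, and let $\mu$ be a probability measure with support $X$. Let $V$ be spanned by linearly independent continuous real functions $\phi_1,\dots,\phi_n$ on $X$. They form a *weak Tchebycheff set* if

$$\det(\phi_j(x_i))\ge0\quad\text{whenever } x_1<\dots<x_n\text{ are in }X. \tag{1}$$

Every Tchebycheff set on an interval satisfies (1), after a possible change in the sign of $\phi_1$. A *weight* is a positive continuous function $w$ on $X$. The best approximation to $f$ from $V$ in $L_2(w\,d\mu)$ is

$$L_wf(x)=\int K_w(x,y)f(y)w(y)\,d\mu(y),\qquad K_w(x,y)=\phi(x)^TG_w^{-1}\phi(y),$$

where $G_w$ is the Gram matrix of the $\phi_j$. We write $\|L_w\|_p$ for the norm of this projection on $L_p(\mu)$, or on $C(X)$ if $p=\infty$. Then

$$\|f-L_wf\|_p\le(1+\|L_w\|_p)\min_{v\in V}\|f-v\|_p .$$

In Section 2 we prove that, for every weak Tchebycheff set with $n\ge2$ and every $1\le p\le\infty$, there is a weight such that

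$$\|L_w\|_p\le\bigl(1+5\lceil\log_2n\rceil\bigr)^{|1-2/p|}. \tag{2}$$

Section 3 replaces the quantity in parentheses by $4k$ for continuous splines of order $k$ with arbitrary knots. Section 4 gives examples in which every linear projection has large norm. The lower bound is $\frac13\log_2n$ for $p=1,\infty$, and $\frac13(\log_2n)^{|1-2/p|/4}$ otherwise. We have not found the exact exponent for $1<p<\infty$, $p\ne2$. The last section contains remarks on computation.

For polynomials on an interval, the logarithmic bound at $p=\infty$ is classical [3]. Maran [11] has recently studied how such norms depend on the underlying measure. For general Tchebycheff sets we know of no published estimate of smaller order than the following one, which does not use (1).

THEOREM 1 (KADEC AND SNOBAR [6], LEWIS [10]). *Every $n$-dimensional subspace of $L_p(\mu)$, or of $C(X)$ when $p=\infty$, is the range of a projection of norm at most $n^{|1/2-1/p|}$.*

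We use (1) through a result on products of minors. It rests on work of Postnikov [13] and of Rhoades and Skandera [14], and is contained in [8, Theorems 2.1 and 3.1]. A partition of a set of integers into pairs is *noncrossing* if it has no pairs $\{a,c\}$, $\{b,d\}$ with $a<b<c<d$.

THEOREM 2 (LAM). *Let an $m\times n$ matrix of rank $n$ have nonnegative $n\times n$ minors $\Delta_I$, where $I$ is the set of rows used. There are numbers $F_{T,\tau}\ge0$ such that, for all $I$ and $J$,*

$$\Delta_I\Delta_J=\sum_\tau F_{I\cap J,\tau}.$$

*The sum is over the noncrossing pairings $\tau$ of $(I\setminus J)\cup(J\setminus I)$ in which each pair joins $I\setminus J$ to $J\setminus I$.*

Our plan has a counterpart for electrical networks. Schild, Rao and Srivastava [18] bounded the matrix of absolute values of the projection associated with a network, and Gurel-Gurevich, Nachmias and Sachdeva [5] found the sharp order. That bound is used in [20] to obtain a single good choice of resistances. Here there is no Laplacian, and the bound comes from inequality (4) below.

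**2. A Universal Weight for $L_p$ Approximation.** Choose points $x_1<\dots<x_m$ of $X$ on which the $\phi_j$ are independent, and masses $\omega_i>0$. The orthogonal projection of $\mathbb R^m$ onto $\{(\sqrt{\omega_i}\,v(x_i))_i: v\in V\}$ is called a *discrete projection* of $V$. Under (1) it has the form $P=\Phi\Phi^T$, where the $m\times n$ matrix $\Phi$ has orthonormal columns and nonnegative minors $\Delta_I$. We call any matrix of this form a *Tchebycheff projection*.

The proof of (2) requires five lemmas. In the first four, $P$ is a Tchebycheff projection. We write $|M|$ for the matrix of absolute values of the entries of $M$, and $\|M\|$ for the spectral norm. For sets $A,C$ of indices, $P_{AC}$ is the corresponding block, and

$$\nu(A,C)=\sum_{j\in A,\ l\in C}P_{jl}^2,\qquad\text{so that}\quad\bigl\|\,|P_{AC}|\,\bigr\|\le\nu(A,C)^{1/2}.$$

Fix $\theta=\pi/6$. For $t\in\mathbb R^m$ put $Z(t)=|\det(\Phi^T\operatorname{diag}(e^{i\theta t_j})\Phi)|^2$. The Cauchy–Binet formula gives

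$$Z(t)=\sum_{I,J}(\Delta_I\Delta_J)^2\exp\Bigl(i\theta\Bigl[\sum_{I\setminus J}t_j-\sum_{J\setminus I}t_j\Bigr]\Bigr). \tag{3}$$

In particular, $Z(1-t)=Z(t)$.

LEMMA 1. *If $\{1,\dots,m\}$ is divided into consecutive intervals $A,B,C,D$, then*

$$Z(1_A-1_C)+Z(1_B-1_D)\ge Z(1_A+1_C).$$

*Proof.* We use a loop expansion of the kind familiar from the double-dimer model [7]. Apply Theorem 2 to both factors $\Delta_I\Delta_J$ in (3). This gives a sum over triples $(T,\tau,\tau')$ with coefficients $F_{T,\tau}F_{T,\tau'}\ge0$, where $\tau$ and $\tau'$ pair the same set $S$. For a fixed triple, the contributing pairs $(I,J)$ correspond to the assignments of signs to $S$ in which every pair of $\tau$ and of $\tau'$ receives opposite signs. The plus signs mark $I\setminus J$.

Place the indices on the real axis. Draw $\tau$ with semicircles above the axis and $\tau'$ with semicircles below it. The result is a family of disjoint Jordan curves. Orient one such curve $\gamma$. It has exactly two admissible assignments of signs: plus at the upward crossings and minus at the downward crossings, or the reverse.

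Let $\epsilon_\gamma$ be the indicator of the interior of $\gamma$. The direction of a crossing is determined by the side on which the interior lies. The sum over all assignments for the triple is therefore

$$\prod_\gamma2\cos\bigl(\theta\,\gamma(t)\bigr),\qquad\gamma(t)=\sum_jt_j\bigl[\epsilon_\gamma(j+\tfrac12)-\epsilon_\gamma(j-\tfrac12)\bigr].$$

Let $\epsilon_1,\epsilon_2,\epsilon_3$ be the values of $\epsilon_\gamma$ at the three half-integers dividing $A,B,C,D$. For the three vectors in the lemma, $\gamma(t)$ equals, respectively,

$$\epsilon_1+\epsilon_2-\epsilon_3,\qquad-\epsilon_1+\epsilon_2+\epsilon_3,\qquad\epsilon_1-\epsilon_2+\epsilon_3 .$$

If $\gamma$ encloses none, one or all of the dividing points, the three cosines are equal and positive. If it encloses exactly two, one cosine is $\cos2\theta=\frac12$ and the others are $1$. The enclosed pair determines which cosine is $\frac12$.

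Two curves of this last kind enclose a common point. Their interiors are therefore nested, and they enclose the same pair. It follows that two of the three products have a common positive value, and the remaining one lies between $0$ and that value. Thus the sum of the first two products is at least the third. Summing over the triples proves the lemma.

LEMMA 2. *For disjoint sets $A$ and $C$ we have $Z(1_A+1_C)>0$ and*

$$Z(1_A-1_C)\le e^{-2\nu(A,C)/3}Z(1_A+1_C).$$

*Proof.* Put $a=\Phi^T\operatorname{diag}(1_A)\Phi$ and $c=\Phi^T\operatorname{diag}(1_C)\Phi$. Then $\nu(A,C)=\operatorname{tr}(ac)$. After an orthogonal change of basis, $a+c=s$ is diagonal, with entries $s_j\in[0,1]$. Since $-s\le a-c\le s$, we can write $a-c=s^{1/2}Us^{1/2}$ with $U$ symmetric and $\|U\|\le1$.

For $0\le x\le1$ define

$$H(x)=1-(1-\cos\theta)x,\qquad g(x)=\frac{x\sin\theta}{H(x)},\qquad\psi(x)=\frac{g(x)}{1+g(x)^2}.$$

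The matrices defining $Z(1_A\pm1_C)$ are $H(s)+i\sin\theta\,(a\pm c)$. With $M=g(s)^{1/2}Ug(s)^{1/2}$ we obtain

$$Z(1_A+1_C)=(\det H(s))^2\det(1+g(s)^2)>0,\qquad Z(1_A-1_C)=(\det H(s))^2\det(1+M^2).$$

The concavity of $\log\det$ gives

$$\log\frac{Z(1_A-1_C)}{Z(1_A+1_C)}\le\operatorname{tr}\bigl[(1+g(s)^2)^{-1}(M^2-g(s)^2)\bigr]=-\Omega(g(s),\psi(s)).$$

Here, for diagonal matrices $y$ and $z$,

$$\begin{aligned}\Omega(y,z)&=\sum_jy_jz_j-\sum_{j,l}U_{jl}^2y_jz_l\\&=\sum_j\Bigl(1-\sum_lU_{jl}^2\Bigr)y_jz_j+\frac12\sum_{j,l}U_{jl}^2(y_j-y_l)(z_j-z_l).\end{aligned}$$

All the coefficients in the last line are nonnegative.

Now $g'=\sin\theta/H^2$, $0\le g\le\tan\theta$, and $H^2(1+g^2)=|1-x+xe^{i\theta}|^2\le1$. Hence

$$g'\psi'=\frac{\sin^2\theta\,(1-g^2)}{H^4(1+g^2)^2}\ge\frac14\cdot\frac23=\frac16 .$$

By the Schwarz inequality, $(g(x)-g(x'))(\psi(x)-\psi(x'))\ge(x-x')^2/6$. Since also $g(0)=\psi(0)=0$, we have

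$$\Omega(g(s),\psi(s))\ge\tfrac16\Omega(s,s)=\tfrac16\operatorname{tr}\bigl[(a+c)^2-(a-c)^2\bigr]=\tfrac23\nu(A,C).$$

This proves the lemma.

For consecutive intervals as in Lemma 1, we have $Z(1_A+1_C)=Z(1_B+1_D)$. The two lemmas therefore give

$$e^{-2\nu(A,C)/3}+e^{-2\nu(B,D)/3}\ge1. \tag{4}$$

Thus two interlaced blocks of $P$ cannot both be large. The inequality has the same shape as Bonahon's identity for Liouville currents [1]. We next derive from it an analogue of Hilbert's inequality, with a constant independent of $m$ and $n$.

To *split* an index is to replace its row of $\Phi$ by two adjacent copies, multiplied by $\sqrt\alpha$ and $\sqrt{1-\alpha}$, where $0<\alpha<1$. The result is a Tchebycheff projection $P'=EPE^T$, where $E$ is a nonnegative isometry and $|P|=E^T|P'|E$. The same relation holds for corresponding blocks. It is therefore enough to prove the next two lemmas after any number of splittings. A splitting divides $P_{jj}$, and each $P_{jl}^2$ with $l\ne j$, in the ratio $\alpha:1-\alpha$.

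LEMMA 3. *If $L=\{1,\dots,j\}$ and $R=\{j+1,\dots,m\}$, then $\bigl\|\,|P_{LR}|\,\bigr\|\le4.9$.*

*Proof.* We may assume $\nu(L,R)>0$. After splitting, divide $L$ and $R$ into intervals

$$L_r<\dots<L_1<R_1<\dots<R_r$$

such that $\nu(L_k,R)=\nu(L,R_k)\le6$, with equality for $k<r$. In particular, $\nu(L_k,R_k)\le6$.

For $k<l$ take $B=L_1\cup\dots\cup L_k$, $A=L\setminus B$, $C=R_1\cup\dots\cup R_{l-1}$ and $D=R\setminus C$. Then

$$\nu(A,C)-\nu(B,D)=\nu(L,C)-\nu(B,R)=6(l-k-1).$$

Substitution in (4) gives

$$\nu(L_k,R_l)\le\nu(B,D)\le\tfrac32\log\bigl(1+e^{-4(l-k-1)}\bigr).$$

The same bound holds for $\nu(L_l,R_k)$, by interchanging left and right.

The blocks with a given value of $l-k$ have disjoint rows and disjoint columns. The norm of their sum is thus the largest of their norms. Adding over $l-k$, we find

$$\bigl\|\,|P_{LR}|\,\bigr\|\le\sqrt6+2\sum_{d\ge0}\sqrt{\tfrac32\log(1+e^{-4d})}\le\sqrt6\Bigl(1+\sqrt{\log2}+\frac1{e^2-1}\Bigr)<4.9 .$$

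LEMMA 4. *A Tchebycheff projection of rank $n$ satisfies $\bigl\|\,|P|\,\bigr\|\le1+4.9\lceil\log_2n\rceil$.*

*Proof.* Let $q=\lceil\log_2n\rceil$. The trace of $P$ is $n$. After splitting, we can therefore divide the indices into $2^q$ consecutive intervals $J$ with $\sum_{j\in J}P_{jj}\le1$. Since $P^2=P$, we have $\nu(J,J)\le\sum_{j\in J}P_{jj}\le1$. The diagonal blocks of $|P|$ together have norm at most $1$.

Regard these intervals as the result of $q$ rounds of bisection. Each entry outside the diagonal blocks has its two indices first separated in exactly one round. The entries belonging to one round form a direct sum of matrices

$$\begin{pmatrix}0&|P_{AC}|\\|P_{AC}|^T&0\end{pmatrix},\qquad A<C.$$

Each $|P_{AC}|$ is a submatrix of a block covered by Lemma 3. Every round thus contributes at most $4.9$, and the lemma follows.

The last lemma converts a bound in the mean, valid for all weights, into a pointwise bound for one weight. It does not use (1).

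LEMMA 5. *Suppose that $\bigl\|\,|P|\,\bigr\|\le\Lambda$ for every discrete projection of $V$. Given $\Lambda'>\Lambda$ and $1\le p\le\infty$, there is a weight $w$ with $\|L_w\|_p\le(\Lambda')^{|1-2/p|}$.*

*Proof.* For every weight $w$ and every continuous $h\ge0$,

$$\iint|K_w(x,y)|\,h(x)h(y)\,w(x)w(y)\,d\mu(x)\,d\mu(y)\le\Lambda\int h^2w\,d\mu. \tag{5}$$

Indeed, if $w\,d\mu$ is replaced by masses $\omega_i$ at points $x_i$, this is the hypothesis applied to the vector $(\sqrt{\omega_i}\,h(x_i))$. Let such measures converge weakly to $w\,d\mu$. The Gram matrices converge, so the kernels converge uniformly, and (5) follows.

Let $\mathcal K$ be the closed convex hull in $C(X)$ of the compact set $\{|v|:v\in V,\ \int|v|\,d\mu=1\}$. Then $\mathcal K$ is compact, and its members are nonnegative and have integral $1$. Choose $0<\delta<1$ with $\Lambda/(1-\delta)\le\Lambda'$. For $g\in\mathcal K$ define

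$$h=g+\delta,\quad w=h^{p-2}\quad(p<\infty);\qquad\qquad h=1,\quad w=e^{\beta g}\quad(p=\infty).$$

The constant $\beta>0$ is specified below and does not depend on $g$. Put

$$\lambda(x)=\int|K_w(x,y)|\,h(y)w(y)\,d\mu(y).$$

Since $K_w(\cdot,y)\in V$, the map $g\mapsto\lambda/\int\lambda\,d\mu$ takes $\mathcal K$ into itself. It is continuous, and so it has a fixed point by Schauder's theorem. At that point $\lambda=\kappa g$ for some $\kappa>0$, and (5) becomes

$$\kappa\int ghw\,d\mu\le\Lambda\int h^2w\,d\mu. \tag{6}$$

Suppose first that $p=\infty$. Since $\mathcal K$ is equicontinuous and $\mu$ has support $X$, there is a $b>0$ such that $\mu\{g\ge\max g-\delta/2\}\ge b$ for all $g\in\mathcal K$. Take $\beta$ with $\beta^{-1}\log b\ge-\delta/2$. The function $\log\int e^{\beta g}d\mu$ is convex in $\beta$ and vanishes at $0$. Therefore

$$\frac{\int gw\,d\mu}{\int w\,d\mu}\ge\frac1\beta\log\int e^{\beta g}d\mu\ge\max g-\delta\ge(1-\delta)\max g .$$

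By (6), $\|L_w\|_\infty\le\max\lambda=\kappa\max g\le\Lambda'$.

Now let $p<\infty$. Since $\|h\|_p\ge1$, we have $\int h^{p-1}d\mu\le\|h\|_p^{p-1}\le\int h^pd\mu$. Hence

$$\int ghw\,d\mu=\int(h^p-\delta h^{p-1})\,d\mu\ge(1-\delta)\int h^2w\,d\mu,$$

and (6) gives $\lambda\le\Lambda'h$.

Put $d\rho=h^pd\mu=h^2w\,d\mu$. The operator $f\mapsto h^{-1}L_w(hf)$ is an orthogonal projection in $L_2(\rho)$, with symmetric kernel $K_w(x,y)/(h(x)h(y))$. The inequality $\lambda\le\Lambda'h$ shows that its norms on $L_\infty(\rho)$ and $L_1(\rho)$ are at most $\Lambda'$. By the Riesz–Thorin theorem, its norm on $L_p(\rho)$ is at most $(\Lambda')^{|1-2/p|}$. Multiplication by $h$ is an isometry of $L_p(\rho)$ onto $L_p(\mu)$, and the lemma is proved.

We can now prove the main result.

THEOREM 3. *Let $V$ be spanned by a weak Tchebycheff set of $n\ge2$ functions on $X$, and let $1\le p\le\infty$. There is a weight $w$, depending only on $V$, $\mu$ and $p$, for which (2) holds. In particular, there is a weight such that*

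$$\|f-L_wf\|_\infty\le\bigl(2+5\lceil\log_2n\rceil\bigr)\min_{v\in V}\|f-v\|_\infty\qquad\text{for all }f\in C(X).$$

*Proof.* By Lemma 4, we may apply Lemma 5 with $\Lambda=1+4.9\lceil\log_2n\rceil$ and $\Lambda'=1+5\lceil\log_2n\rceil$.

**3. A Modification for Splines.** When $V$ has a local basis, the dependence on $n$ can be removed. We say that a basis has *overlap* at most $k$ if, for each $x\in X$, all but at most $k$ of its members vanish identically on $X\cap(-\infty,x]$ or on $X\cap[x,\infty)$. Continuous B-splines of order $k$ have this property for every choice of knots.

For splines and Lebesgue measure, Shadrin [19] proved that the unweighted projection is bounded in the uniform norm independently of the knots. The explicit bounds of this kind that we know for spline projections come from the condition number of the B-spline basis, which grows exponentially with $k$ [17]. A suitable weight gives linear growth. The proof is related to the estimate of an impulse response by its Hankel singular values [2].

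THEOREM 4. *Let $V\subset C(X)$ have a basis of overlap at most $k$, and let $1\le p\le\infty$. There is a weight with $\|L_w\|_p\le(4k)^{|1-2/p|}$.*

*Proof.* By Lemma 5 it is enough to show that $u^T|P|u\le\pi k$ for each discrete projection $P$ and each unit vector $u$ with positive entries. Divide $[0,1]$ into consecutive intervals $J_i$ of lengths $u_i^2$. Put $\Pi(s,t)=P_{ij}/(u_iu_j)$ on $J_i\times J_j$, so that $u^T|P|u=\iint|\Pi|$. This is the kernel of the orthogonal projection of $L_2[0,1]$ onto the step functions with values $\sqrt{\omega_i}\,v(x_i)/u_i$, $v\in V$.

Fix $0<r<1$. By the overlap condition, the range of $\Pi$ is the orthogonal sum of a space supported in $[0,r]$, a space supported in $[r,1]$, and a space of dimension at most $k$. The block of $\Pi$ on $[0,r]\times[r,1]$ therefore has rank at most $k$. Its norm is at most $\frac12$, since it is also a block of $\Pi-\frac12\mathrm{Id}$. Its singular values thus add up to at most $k/2$.

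By Hilbert's integral inequality, the kernel $\operatorname{sgn}\Pi(s,t)/(t-s)$ on this block defines an operator of norm at most $\pi$. Pairing the two kernels gives

$$\iint_{s<r<t}\frac{|\Pi(s,t)|}{t-s}\,ds\,dt\le\frac{\pi k}2 .$$

Integration over $r$ yields $\iint_{s<t}|\Pi|\le\pi k/2$. Since $\Pi$ is symmetric, the theorem follows.

**4. Lower Bounds.** By the theorem of M. Riesz, the Fourier projections are uniformly bounded in $L_p$ for $1<p<\infty$. One might expect a suitable weight to do as well for polynomials and an arbitrary measure. Part b of the next theorem shows that this is false, and that other projections do not help.

THEOREM 5. *Let $N\ge2$ be an integer.*

a. *There is a Tchebycheff set of $n\le2^N$ functions on a finite set $X$, satisfying (1), such that every projection onto its span has norm greater than $N/3$ in $C(X)$ and in $L_1(\mu)$, where $\mu$ is uniform.*

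b. *For each $1<p<\infty$ there is a probability measure $\mu$ on a finite subset of $[0,1]$ such that every projection of $L_p(\mu)$ onto the polynomials of degree less than $n=2^N$ has norm at least $\frac13N^{|1-2/p|/4}$.*

*Proof.* We first reproduce the Haar system by polynomials on a clustered set.

A dyadic subinterval of $[0,1)$ has *generation* $k$ if its length is $2^{-k}$. The letter $J$ denotes an interval of generation $N$, and $I$ one of generation less than $N$. Thus $\sum|I|=N$. Let $S$ be the space of functions taking a constant value $f_J$ on each $J$, with the norm of $L_p[0,1)$. Let $\chi_I$ be $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. For $f\in S$,

$$f=\int f+\sum_Ic_I(f)\chi_I,\qquad c_I(f)=\frac1{|I|}\int f\chi_I .$$

An interval of generation $k\le N$ is specified by signs $s_1,\dots,s_k$, where $-1$ selects a left half. For $0<\eta<\frac14$, associate with it the point $\frac12+\sum_{j\le k}s_j\eta^j$. These points $x_I,x_J$ are distinct and lie in $[0,1]$. Put

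$$W(x)=\prod_J(x-x_J),\qquad q_f(x)=W(x)\sum_J\frac{|J|f_J}{x-x_J}.$$

The map $f\mapsto q_f$ takes $S$ bijectively onto the polynomials of degree less than $2^N$. We have the first of the following relations, and for $I$ of generation $k$ we take the second as a definition:

$$f_J=\frac{q_f(x_J)}{|J|\,W'(x_J)},\qquad c_I^\eta(f)=\frac{\eta^{k+1}q_f(x_I)}{|I|\,W(x_I)}. \tag{7}$$

As $\eta\to0$, the quotient $\eta^{k+1}/(x_I-x_J)$ tends to the value of $\chi_I$ on $J$. Hence $c_I^\eta\to c_I$.

*Part a.* Let $S_0$ be spanned by $1$ and the $\chi_I$ of odd generation. Spaces of this kind, and the averaging argument which follows, occur in [4].

Average any projection of $S$ onto $S_0$ over the group generated by the interchanges of the two halves of the intervals $I$. This does not increase its norm. The group has $N+1$ orbits on pairs $(J,J')$. The operators commuting with it are therefore spanned by the orthogonal projections onto the constants and onto the $N$ generations of Haar functions. Thus the average is the orthogonal projection onto $S_0$.

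Suppose that the smallest dyadic interval containing $x$ and $y$ has generation $k<N$. Summing a geometric series shows that the kernel of this projection at $(x,y)$ is $(1+(-1)^k2^{k+1})/3$. For fixed $x$, these $y$ have measure $2^{-k-1}$. The norm for $p=1$ or $\infty$ is therefore at least

$$\frac13\sum_{k=0}^{N-1}\bigl(1+(-1)^k2^{-k-1}\bigr)>\frac N3 .$$

Let $S_\eta$ be defined by $c_I^\eta(f)=0$ for all $I$ of even generation. The operator $f\mapsto\int f+\sum c_I^\eta(f)\chi_I$ tends to the identity, and for small $\eta$ it maps $S_\eta$ onto $S_0$. The bound $N/3$ thus holds for $S_\eta$ when $\eta$ is small.

Let $R(x)$ be the product of the factors $x-x_I$ over even generations, and put $n=2^N-\deg R$. Then $f\in S_\eta$ if and only if $R$ divides $q_f$. By (7), a change of signs of the coordinates turns $S_\eta$ into the span of

$$\phi_j(x_J)=\bigl|R(x_J)/W'(x_J)\bigr|\,x_J^{\,j-1},\qquad j=1,\dots,n.$$

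The determinants (1) of this set are positive, and part a is proved.

*Part b.* This construction is modeled on Rosenthal's diagonal subspace of $\ell_p\oplus\ell_2$ [16]. Let $Y$ be the space of sequences $(y_I)$ with $\|y\|^p=\sum|I|\,|y_I|^p$, and let $e_I$ be its coordinate vectors. Give $S\oplus Y$ the norm $(\|f\|^p+\|y\|^p)^{1/p}$. Write $c(f)=(c_I(f))$, and put $t=N^{(1-2/p)/4}$.

A projection $Q$ onto the graph $\{(f,t\,c(f)):f\in S\}$ has the form

$$Q(f,y)=(F,t\,c(F)),\qquad F=Af+By,\qquad A+tBc=\mathrm{Id}.$$

Set $a_I=c_I(A\chi_I)$ and $b_I=c_I(Be_I)$. Then $a_I+tb_I=1$, and so

$$N=\sum|I|a_I+t\sum|I|b_I. \tag{8}$$

Applying $Q$ to $(\chi_I,0)$ and to $(0,e_I)$ gives $|a_I|\le\|Q\|/t$ and $|b_I|\le\|Q\|$.

Let $\epsilon=(\epsilon_I)$ be independent symmetric random signs, and put $g=\sum\epsilon_I\chi_I$. Then $\|\epsilon\|=N^{1/p}$ and $\|g\|_2=N^{1/2}$. If $p\ge2$, Hölder's inequality gives

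$$\sum|I|b_I=\mathbb E\int(B\epsilon)\,g\le\|Q\|N^{1/p}N^{1/2}=\|Q\|N/t^2,$$

and (8) yields $\|Q\|\ge t/2$. If $p<2$, it gives

$$\sum|I|a_I=\mathbb E\sum|I|\epsilon_Ic_I(Ag)\le N^{1-1/p}\,\|Q\|N^{1/2}/t=\|Q\|Nt,$$

and (8) yields $\|Q\|\ge1/(2t)$. In both cases $\|Q\|\ge\frac12N^{|1-2/p|/4}$.

The map $(f,y)\mapsto(f,y+t(c^\eta-c)f)$ tends to the identity and takes the graph of $tc$ onto the graph of $tc^\eta$. For small $\eta$, the bound therefore holds for the latter graph with $\frac13$ in place of $\frac12$. Finally, define

$$\mu(x_J)=|J|\,\Bigl|\frac1{|J|\,W'(x_J)}\Bigr|^p,\qquad\mu(x_I)=|I|\,\Bigl|\frac{t\,\eta^{k+1}}{|I|\,W(x_I)}\Bigr|^p,$$

where $k$ is the generation of $I$. By (7), there is an isometry of $L_p(\mu)$ onto $S\oplus Y$ which takes the polynomials of degree less than $2^N$ onto the graph of $tc^\eta$. Normalizing $\mu$ does not change operator norms. This completes the proof.

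Note that $\frac13\log_2n$ is about $0.48\log n$, while the Fourier projections have uniform norm asymptotic to $(4/\pi^2)\log n$, or about $0.41\log n$. The trigonometric system is thus not the worst Tchebycheff set. Also, the basis of $S_0$ has overlap at most $1+N/2$. Hence linear growth in $k$ is optimal in Theorem 4 for $p=1,\infty$, although we do not claim this for splines themselves.

**5. Computational Remarks.** We confine these remarks to $p=\infty$.

A. On a set of $m$ points, a weight can be obtained as a fixed point of Lawson's formula, with the Lebesgue function in place of the error curve. Absorb $\mu$ into $w$, so that $\sum w_i=1$. Put $\lambda_i=\sum_j|K_w(x_i,x_j)|w_j$, and consider

$$w_i\longmapsto(1-\delta)\frac{w_i\lambda_i}{\sum_jw_j\lambda_j}+\frac\delta m,\qquad0<\delta<1 .$$

By Brouwer's theorem this map has a fixed point with all $w_i\ge\delta/m$. At any such point, (5) gives $\max\lambda_i\le\Lambda/(1-\delta)$, with $\Lambda$ as in Lemma 5. We have not proved that iterating the map converges, and we report no numerical experiments.

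B. A proposed weight can be checked by computing $\max\lambda_i$, without reference to any $f$. Once it is accepted, one factorization of the Gram matrix serves for all functions.

C. The proof bounds the integral of $|K_w|$. The same weight and constant therefore serve for complex-valued functions, and for vector-valued functions in any norm, when the real $\phi_j$ are given complex or vector coefficients.

D. Interpolation cannot replace least squares in Theorem 3. On $n+1$ points, the space defined by $\sum(-1)^iv(x_i)=0$ has a basis satisfying (1), but interpolation at any $n$ of the points has norm $n$.

---

1. F. Bonahon, "The geometry of Teichmüller space via geodesic currents," *Invent. Math.*, v. 92, 1988, pp. 139–162.

2. S. Boyd & J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Systems Control Lett.*, v. 9, 1987, pp. 1–6.

3. E. W. Cheney, *Introduction to Approximation Theory*, McGraw-Hill, New York, 1966.

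4. S. J. Dilworth, D. Kutzarova & M. I. Ostrovskii, "Lipschitz-free spaces on finite metric spaces," *Canad. J. Math.*, v. 72, 2020, pp. 774–804.

5. O. Gurel-Gurevich, A. Nachmias & S. Sachdeva, "A tight bound on localization of electrical flows," preprint, 2026.

6. M. I. Kadec & M. G. Snobar, "Certain functionals on the Minkowski compactum," *Mat. Zametki*, v. 10, 1971, pp. 453–457.

7. R. Kenyon, "Conformal invariance of loops in the double-dimer model," *Comm. Math. Phys.*, v. 326, 2014, pp. 477–497.

8. T. Lam, "Dimers, webs, and positroids," *J. London Math. Soc.* (2), v. 92, 2015, pp. 633–656. Theorem numbers refer to arXiv:1404.3317.

9. C. L. Lawson, *Contributions to the Theory of Linear Least Maximum Approximations*, Ph.D. Thesis, UCLA, 1961.

10. D. R. Lewis, "Finite dimensional subspaces of $L_p$," *Studia Math.*, v. 63, 1978, pp. 207–212.

11. D. Maran, "Beyond least squares: uniform approximation and the hidden cost of misspecification," arXiv:2612.22499, 2026.

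12. T. S. Motzkin & J. L. Walsh, "Polynomials of best approximation on an interval," *Proc. Nat. Acad. Sci. U.S.A.*, v. 45, 1959, pp. 1523–1528.

13. A. Postnikov, "Total positivity, Grassmannians, and networks," arXiv:math/0609764, 2006.

14. B. Rhoades & M. Skandera, "Temperley–Lieb immanants," *Ann. Comb.*, v. 9, 2005, pp. 451–494.

15. J. R. Rice & K. H. Usow, "The Lawson algorithm and extensions," *Math. Comp.*, v. 22, 1968, pp. 118–127.

16. H. P. Rosenthal, "On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables," *Israel J. Math.*, v. 8, 1970, pp. 273–303.

17. K. Scherer & A. Yu. Shadrin, "New upper bound for the B-spline basis condition number II," *J. Approx. Theory*, v. 99, 1999, pp. 217–229.

18. A. Schild, S. Rao & N. Srivastava, "Localization of electrical flows," arXiv:1708.01632, 2017.

19. A. Yu. Shadrin, "The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture," *Acta Math.*, v. 187, 2001, pp. 59–137.

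20. "Single electrical routing is an optimal oblivious routing," arXiv:2612.36280, 2026.
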